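\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{alg}{Algorithm}
\newcommand{\E}{\mathrm{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\tm}{t_{\mathrm{mix}}}
\newcommand{\KL}{\mathrm{KL}}

\title{\Large Risk versus Mixing Time for Adaptive Empirical Bayes Priors\\ in Sparse Gaussian Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Liu and Liu (2018) give their noise augmentation method PANDA a Bayesian form, in which each posterior draw sets the prior for the next draw. We determine how far this iteration can be improved for a Gaussian node with $p$ candidate neighbors, at most $s\le p/2$ true neighbors and known error variance. We allow all log-concave priors and all rules that choose them from earlier draws without reading the response directly. For orthonormal designs, among such chains whose coordinates mix within $T$ iterations, the smallest worst-case squared error of an equilibrium draw is of order
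\[
s\log(ep/s)+\sqrt{sp/T}.
\]
The minimax rate therefore costs order $p/(s\log^2(ep/s))$ iterations. The bound is attained by a Gibbs sampler with Laplace components and, once $T$ exceeds a multiple of $\log(ep/s)$, by a rule with Gaussian priors. In these designs, PANDA's bridge priors with exponent in $[1,2)$ miss the minimax rate by a power of $p/s$ however long they run. The lower bound on the mixing time extends to general designs at the cost of eigenvalue factors. It covers the uncollapsed Gibbs sampler of every Gaussian scale mixture, including the horseshoe. For these samplers we also bound the conductance, assuming either a risk bound or a posterior tail bound with a sparse eigenvalue condition that permits $p\gg n$.

\vspace{6pt}
\noindent\textbf{keywords}: conductance, data augmentation, log-concave prior, minimax rate, neighborhood selection, posterior contraction
\end{abstract}

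\section{Introduction}

\subsection{Adaptive Empirical Bayes Priors}
PANDA (Li, Liu and Liu, 2018; Li and Liu, 2022) estimates a graph by regressing each node on the others after appending rows of noise. The variance of the noise is recomputed from the latest estimate in every iteration. Section 3 of the 2018 paper recasts this as an empirical Bayes (EB) iteration. Given a current value $\theta_t$, coefficient $j$ receives a centered Gaussian prior with variance proportional to $|\theta_{t,j}|^\gamma$. The next value is either the posterior mode or a random posterior draw. The second option resembles stochastic EM (Celeux and Diebolt, 1985) and has a distribution as its limit. Li, Liu and Liu anticipate that this distribution will be very narrow for absent edges and well away from zero for present ones.

The variance function is a design choice, and one could go further by using correlated priors, non-Gaussian priors, or the whole history of draws. We ask how good the limiting distribution can be made, and how many iterations it then takes to reach it.

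\subsection{Shrinkage Priors and Their Samplers}
The usual Gibbs samplers for sparse regression have the same structure: they draw the coefficients given their prior variances, and then the variances given the coefficients. Examples are the Bayesian lasso (Park and Casella, 2008), the horseshoe (Carvalho et al., 2010) and continuous spike-and-slab priors (George and McCulloch, 1997).

The statistical behavior of these priors is well understood. Castillo et al. (2015) show that the Bayesian lasso posterior does not contract at the rate of its mode, and Ro\v{c}kov\'a (2023) finds a similar failure for prediction. The horseshoe (van der Pas et al., 2014), mixtures of two Laplace densities (Ro\v{c}kov\'a, 2018) and other heavy-tailed priors (Song and Liang, 2023) contract at optimal or nearly optimal rates.

On the computational side, geometric ergodicity is known for several samplers (Khare and Hobert, 2013; Johndrow et al., 2020; Bhattacharya et al., 2022). Lee and Zhang (2024) give polynomial mixing bounds for the Bayesian lasso. Slow mixing with very narrow spikes has long been observed (George and McCulloch, 1997). Yang et al. (2016) show by example that posterior concentration need not imply rapid mixing, and Johndrow et al. (2019) prove slow mixing of particular data augmentation samplers for imbalanced categorical data. These results concern specific priors or samplers. We know of no earlier theorem in which good contraction \emph{forces} slow mixing for all scale mixtures, or which gives the optimal exchange between the two.

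Our lower bound borrows the change of measure used for adaptive sensing by Arias-Castro et al. (2013). The link is that a posterior draw acts as a noisy measurement of the data, whose precision in a given direction equals the posterior variance in that direction. A chain that is narrow around zero coefficients therefore learns little about whether they should be zero.

\subsection{Our Contributions}
Throughout, the node is Gaussian, the priors are log-concave, and the rule that chooses them sees the response only through the draws. The error variance is known except in Proposition \ref{pro:sigma}.
\begin{enumerate}
\item We prove a lower bound on the mixing time in terms of the equilibrium risk, for every such rule and every design (Theorem \ref{thm:lower}).
\item For orthonormal designs we construct chains that match it up to constants, which gives the whole trade-off curve (Theorem \ref{thm:upper} and Corollary \ref{cor:frontier}).
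\item For uncollapsed Gibbs samplers we show that posterior contraction creates a bottleneck, under design conditions that allow $p\gg n$ (Theorem \ref{thm:gibbs}).
\item For orthonormal designs we show that PANDA's bridge priors with $1\le\gamma<2$ miss the minimax rate in the limit, and that another variance function attains it (Propositions \ref{pro:bridge} and \ref{pro:repair}).
\end{enumerate}

Section \ref{sec:method} defines the chains and presents the constructions. Section \ref{sec:theory} states the main theorems, and Section \ref{sec:disc} discusses their scope. All proofs are in the Appendix.

\section{Methodology}\label{sec:method}

\subsection{Adaptive EB chains}
The regression of one node on its candidate neighbors is
\[
y=X\theta^*+\varepsilon,\qquad \varepsilon\sim N(0,I_n),
\]
where $X$ is fixed and has columns $x_1,\dots,x_p$ of unit length. The vector $\theta^*$ lies in the set $\Theta_s$ of vectors with at most $s$ nonzero entries, where $1\le s\le p/2$. Put
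\[
L=\log(ep/s),\qquad \phi(k)=\max_{|S|\le k}\|X_S\|_{\rm op}^2,\qquad b_j(\theta)=x_j^TX\theta .
\]
The design is \emph{orthonormal} if $X^TX=I$, in which case $\phi\equiv1$ and $b_j(\theta)=\theta_j$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\begin{defn}[\textbf{adaptive EB chain}]\label{def:chain}
An adaptive EB chain consists of a space of states $z$, a log-concave prior $\pi_z$ on $\mathbb R^p$ for each state, and a Markov kernel $U$, called the rule. These may depend on $X$ and $s$, but not on $y$. A prior may be degenerate or improper, provided that its posterior $P_z^y$ is proper for all $y$. Iteration $t$ draws
\[
\theta_t\sim P^y_{z_{t-1}},\qquad z_t\sim U(z_{t-1},\theta_t,\cdot).
\]
We assume that $(z_t)$ has an invariant law $\nu_y$, chosen measurably in $y$. The equilibrium law of the draw is $\Pi_y=\int P^y_z\,\nu_y(dz)$.
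\end{defn}

\begin{defn}[\textbf{risk and mixing time}]
The equilibrium risk is
\[
R=\sup_{\theta^*\in\Theta_s}\E\int\|X(\theta-\theta^*)\|^2\,\Pi_y(d\theta).
\]
The mixing time $\tm(y)$ is the least $t\ge1$ such that, for every $z_0$ and $j$, the law of $b_j(\theta_t)$ is within $1/4$ in total variation of the law of $b_j$ under $\Pi_y$.
\end{defn}

Only one-dimensional marginals are required to mix, so a lower bound on $\tm$ also bounds the usual mixing time. In PANDA the state is the last draw. An \emph{uncollapsed Gibbs sampler} is the case in which there is a proper joint prior $\omega(dz)\pi_z(d\theta)$ and $U$ preserves the conditional law of $z$ given $\theta$. Exact, slice and Metropolis updates of local and global scales all qualify. We then take $\nu_y$ and $\Pi_y$ to be the Bayesian posteriors of $z$ and $\theta$.

\begin{rem}[\textbf{what the definition excludes}]
Some restriction on the use of $y$ is necessary, since a rule could otherwise put a point mass at the lasso estimate. Definition \ref{def:chain} excludes pilot estimates and cross-validated tuning, as well as updates of $z$ in which $\theta$ is integrated out.
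\end{rem}

\subsection{Plug-in variance functions}
In the rest of this section the design is orthonormal and the coordinates are updated independently. We describe one coordinate, and write $u=x_j^Ty\sim N(\theta_j^*,1)$. For $w\in[0,1]$, the prior $N(0,w/(1-w))$ produces the draw
\begin{equation}\label{eq:draw}
\theta=wu+\sqrt w\,g,\qquad g\sim N(0,1).
\end{equation}
We count the point mass ($w=0$) and the flat prior ($w=1$) as Gaussian priors.

The bridge prior $N(0,|\theta_t|^\gamma/\lambda)$ has $w=|\theta_t|^\gamma/(\lambda+|\theta_t|^\gamma)$. If $\gamma=1$ and the mode is plugged in, the iteration converges from any nonzero start to soft thresholding. For suitable $\lambda$ this attains the minimax rate $sL$. Plugging in a draw behaves differently.

\begin{pro}[\textbf{bridge priors miss the minimax rate}]\label{pro:bridge}
Let the design be orthonormal and $1\le\gamma<2$. For every $\lambda>0$ there is $\theta^*\in\Theta_s$ such that, from every start with no zero coordinate,
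\[
\liminf_{t\to\infty}\E\|\theta_t-\theta^*\|^2\ge c_\gamma\, s\,(p/s)^{1-\gamma/2},
\]
where $c_\gamma>0$ depends only on $\gamma$.
\end{pro}

Changing the variance function near zero removes this defect.

\begin{pro}[\textbf{a rate-optimal variance function}]\label{pro:repair}
Let the design be orthonormal and $\lambda^2=8L$. The chain that uses
\[
w=\max\big\{s/p,\ \min(\theta_t^2/4,\ |\theta_t|/\lambda,\ 1)\big\}
\]
in Eqn (\ref{eq:draw}) has a unique invariant law, and $R\le CsL$.
\end{pro}

\subsection{Two ladders of priors}
The next two chains also control the number of iterations. Given $T\ge1$, let $N=\min(\lfloor T\rfloor,\lceil p/s\rceil)$, and let $\lambda^2$ be the smallest power of 2 that is at least $8L+\sqrt{p/(sN)}$.

\begin{alg}[\textbf{Laplace ladder}]\label{alg:laplace}
Let $K=\lceil\log_2N\rceil$. For $k=0,\dots,K$, level $k$ has prior probability $\omega_k\propto2^k$ and carries the Laplace prior with rate $\lambda_k=2^k\lambda$. Repeat the following.
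\begin{enumerate}
\item Draw $\theta$ from the density proportional to $\exp\{-(\theta-u)^2/2-\lambda_k|\theta|\}$.
\item Draw a new level $k$ with probability proportional to $4^k\exp(-\lambda_k|\theta|)$.
\end{enumerate}
\end{alg}

This is the exact Gibbs sampler for a mixture of Laplace priors. The second ladder uses only Gaussian priors, as PANDA does. Its staged testing follows the idea of distilled sensing (Haupt et al., 2011; Malloy and Nowak, 2014).

\begin{alg}[\textbf{Gaussian ladder}]\label{alg:gauss}
Let $K=\log_2\lambda^2$ and $N'=N+K$. A coordinate is either asleep, with $w=0$, or at a level $k\in\{0,\dots,K\}$, with $w=w_k=2^k/\lambda^2$. Draw $\theta$ from Eqn (\ref{eq:draw}) and update as follows.
\begin{enumerate}
\item If asleep, move to level 0 with probability $1/N'$.
\item At level $k<K$, move to level $k+1$ if $|\theta|\ge\lambda w_k$, and otherwise go to sleep.
\item At level $K$, stay if $|\theta|\ge4\lambda$, and otherwise go to sleep.
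\end{enumerate}
\end{alg}

\section{Theoretical Properties}\label{sec:theory}

\subsection{A lower bound for every rule}

\begin{thm}[\textbf{small risk forces slow mixing}]\label{thm:lower}
Consider any design and any adaptive EB chain with $R<\infty$, and let
\[
t^*=\frac{c\,sp}{\phi(s)\,\phi(p)\,R^2}.
\]
There is $\theta^*\in\Theta_s$ for which $\tm(y)\ge t^*$ with probability at least $0.9$. More precisely, with this probability there is an index $j$ such that, if $z_0$ is drawn from $\nu_{y-\theta_j^*x_j}$, the law of $b_j(\theta_t)$ is at total variation distance at least $1/2$ from equilibrium for all $1\le t\le t^*$.
\end{thm}

The proof is given in Appendix \ref{app:lower}. The slow start is the chain's own equilibrium for the same data with one edge removed. Thus $t^*$ bounds the time that the chain needs to notice a missing edge.

For Gaussian graphs, Li, Liu and Liu also draw the error variance. This does not remove the obstruction when $n\ge2p$.

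\begin{pro}[\textbf{sampled error variance}]\label{pro:sigma}
Let $n\ge2p$. Suppose that state $z$ carries the prior $\theta\mid\sigma^2\sim N(0,\sigma^2W_z)$, $\pi(\sigma^2)\propto\sigma^{-2}$, with $W_z$ positive semidefinite. Suppose that $(\sigma^2,\theta)$ is drawn jointly from the posterior and passed to the rule. Then Theorem \ref{thm:lower} holds with probability $0.8$ in place of $0.9$.
\end{pro}

\begin{rem}[\textbf{from draws to modes}]\label{rem:m}
Suppose that $\theta_t$ in Definition \ref{def:chain} is replaced by the mean of $m$ independent posterior draws, and that $R$ is the risk of this mean. Theorem \ref{thm:lower} then holds with $t^*/m^2$ in place of $t^*$ (Appendix \ref{app:lower}). For Gaussian priors, plugging in the mode is the limit $m\to\infty$, in which the bound disappears.
\end{rem}

\subsection{The optimal trade-off}

\begin{thm}[\textbf{risk and mixing time of the ladders}]\label{thm:upper}
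Let the design be orthonormal and $T\ge1$. Algorithms \ref{alg:laplace} and \ref{alg:gauss} both have $R\le C(sL+\sqrt{sp/T})$. Moreover, for every $y$:
\begin{enumerate}
\item Algorithm \ref{alg:laplace} has $\tm(y)\le CT$, and the joint chain of its $p$ levels has spectral gap at least $c/T$.
\item Algorithm \ref{alg:gauss} has $\tm(y)\le C(T+L)$.
\end{enumerate}
\end{thm}

\begin{cor}[\textbf{the trade-off curve}]\label{cor:frontier}
Let the design be orthonormal and $T\ge1$. Let $R^*(T)$ be the infimum of $R$ over adaptive EB chains with $\tm(y)\le T$ for all $y$. Then
\[
c\big(sL+\sqrt{sp/T}\big)\le R^*(T)\le C\big(sL+\sqrt{sp/T}\big).
\]
The same holds if the infimum is restricted to uncollapsed Gibbs samplers. For $T\ge CL$, it also holds if the infimum is restricted to chains with independent centered Gaussian priors.
\end{cor}

The proofs are given in Appendix \ref{app:upper}. At $T=1$, the corollary shows that every fixed log-concave prior, whether or not it is a product, has posterior risk at least $c\sqrt{sp}$. The failure of the Bayesian lasso is thus shared by all log-concave priors. At the other end, risk of order $sL$ is attainable exactly when $T$ is at least of order $p/(sL^2)$.

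\subsection{Bottlenecks of Gibbs samplers}
When $p\gg n$, the factor $\phi(p)\ge p/n$ weakens Theorem \ref{thm:lower}. For Gibbs samplers it can be replaced by a sparse eigenvalue, and the slowness can be seen even in equilibrium. Define the conductance by
\[
\Phi(y)=\inf_{0<\nu_y(B)\le1/2}\Pr(z_1\notin B\mid z_0\in B),\qquad z_0\sim\nu_y .
\]
A reversible chain has spectral gap at most $2\Phi(y)$ (Lawler and Sokal, 1988).

\begin{thm}[\textbf{contraction creates a bottleneck}]\label{thm:gibbs}
Consider an uncollapsed Gibbs sampler and a number $r\ge s$. Assume one of the following.
\begin{enumerate}
\item[(i)] $R\le r$. In this case put $\eta=\phi(s)\phi(p)r^2/(sp)$.
\item[(ii)] $\sup_{\theta^*\in\Theta_s}\E\,\Pi_y(\|X(\theta-\theta^*)\|^2>r)\le\delta$, and $\phi(\lceil10^5\kappa^2r^2/s\rceil)\le\kappa$. In this case put $\eta=\delta+\kappa^2r^2/(sp)$.
\end{enumerate}
If $\eta\le c$, there is $\theta^*\in\Theta_s$ for which the following hold with probability at least $0.9$.
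\begin{enumerate}
\item[(a)] $\Phi(y)\le C\eta$ and $\tm(y)\ge c/\eta$.
\item[(b)] There are an index $j$, a number $h\in[0,1]$ and a half-line $D$, all depending on $y$, with the following property. For the stationary chain with response $y-h\theta_j^*x_j$, the indicators $I_t=1\{b_j(\theta_t)\in D\}$ satisfy
\[
|\E I_1-\tfrac12|\le C\sqrt\eta,\qquad \Pr(I_t\ne I_1)\le C(\sqrt\eta+t\eta)\quad\text{for all }t .
\]
\end{enumerate}
\end{thm}

The proof is given in Appendix \ref{app:gibbs}. Part (b) concerns an edge of borderline strength. The posterior is evenly split about it, yet draws $c/\eta$ iterations apart nearly always agree, even after a perfect start.

For example, take an orthonormal design and the horseshoe prior with global scale $s/p$, where $s\to\infty$ and $s/p\to0$. Theorems 3.1 and 3.2 of van der Pas et al. (2014) bound both the risk of the posterior mean and the expected total posterior variance by $Cs\log(p/s)$ on $\Theta_s$. Hence (i) holds, and every uncollapsed Gibbs sampler for this prior has conductance $O((s/p)\log^2(p/s))$ with probability at least $0.9$ under some $\theta^*\in\Theta_s$.

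For $r$ of order $s\log p$ and bounded $\kappa$, the design condition in (ii) involves only sets of $O(s\log^2p)$ columns. Standard Gaussian designs with normalized columns satisfy it with high probability once $n$ is a large multiple of $s\log^3p$.

\section{Discussion}\label{sec:disc}
In orthonormal designs, the random-draw form of PANDA can be made rate-optimal by changing its variance function. However, no choice of log-concave priors, memory or randomization within Definition \ref{def:chain} makes it rate-optimal with a mixing time of smaller order than $p/(sL^2)$. Each of these iterations redraws all $p$ coefficients. The same limit applies to the uncollapsed Gibbs samplers of Bayesian sparse regression.

The results concern the spread of the limiting distribution and the time needed to forget the start. They do not concern the location of its mode, and they do not preclude good point estimates from a well-chosen start. Nor do they make sampling itself hard: in an orthonormal design, a product posterior can be sampled directly. They show that a faster rate-optimal sampler must either use the response when it updates the prior, or draw from conditionals that are not log-concave.

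We have proved sharpness only for orthonormal designs. The optimal trade-off for $p\gg n$, and its analogue for Bernoulli and Poisson nodes, remain open here.

\section*{Appendix}
\appendix
\numberwithin{equation}{section}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
We use Borell's lemma (Borell, 1974). If $P$ is a log-concave probability measure and $B$ is a symmetric convex set with $P(B)=1-\beta>0$, then
\[
P((vB)^c)\le(1-\beta)\Big(\frac{\beta}{1-\beta}\Big)^{(v+1)/2}\qquad\text{for }v\ge1 .
\]

\begin{lem}[\textbf{tilting a narrow log-concave law}]\label{lem:tilt}
Let $P$ be log-concave, let $a$ be an affine function, and suppose that $\beta=P(|a|>1/4)\le1/4$. Let $P^a\propto e^aP$. With expectations taken under $P$, for all $h\in[0,1]$,
\[
\E[e^{2|a|};|a|>\tfrac14]\le20\beta,\qquad \E e^{2|a|}\le7,\qquad \E e^{ha}\ge\tfrac12,\qquad \KL(P\|P^a)\le321\,\E a^2 .
\]
\end{lem}

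\begin{proof}
The law of $a$ is log-concave. Borell's lemma with $B=[-1/4,1/4]$ gives $P(|a|>x)\le\beta\,9^{-(x-1/4)}$ for $x\ge1/4$. Integration by parts yields
\[
\E[e^{2|a|};|a|>\tfrac14]\le e^{1/2}\beta\Big(1+\frac{2}{\log 9-2}\Big)\le20\beta .
\]
Hence $\E e^{2|a|}\le e^{1/2}+5\le7$. Also $\E e^{ha}\ge\frac34e^{-1/4}\ge\frac12$. Finally,
\[
\KL(P\|P^a)=\log\E e^a-\E a\le\E(e^a-1-a)\le\E a^2+20\beta,
\]
and $\beta\le16\,\E a^2$.
\end{proof}

\emph{Two responses that differ by one edge.} Let $A=4800$ and $\mu^2=A\phi(s)R/s$. Independently of $\varepsilon$, choose a uniformly random $s$-subset $S$ of $\{1,\dots,p\}$ and a uniformly random $J\in S$. Put
\[
\theta^1=\mu1_S,\qquad\theta^0=\mu1_{S\setminus\{J\}},\qquad y^i=X\theta^i+\varepsilon,\qquad a(\theta)=\mu\,x_J^TX(\theta-\theta^0).
\]
The function $a$ is an increasing affine function of $b_J$, and $a(\theta)-\mu^2=\mu\,x_J^TX(\theta-\theta^1)$. Each posterior is log-concave. Since $y^1=y^0+\mu x_J$,
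\begin{equation}\label{eq:tilt}
P_z^{y^1}\propto e^aP_z^{y^0}\qquad\text{for every }z .
\end{equation}

Let $V=\int a^2\,d\Pi_{y^0}$. Given $(\theta^0,\varepsilon)$, the index $J$ is uniform on $p-s+1\ge p/2$ values. Given $(\theta^1,\varepsilon)$, it is uniform on $S$. Averaging over $J$ in these two ways gives
\begin{equation}\label{eq:moments}
\E V\le\frac{2\mu^2\phi(p)R}{p},\qquad
\E\int(a-\mu^2)^2\,d\Pi_{y^1}\le\frac{\mu^2\phi(s)R}{s}=\frac{\mu^4}{A}.
\end{equation}
Splitting the columns into blocks of size at most $s$ shows that $\phi(p)\le2(p/s)\phi(s)$. Chebyshev's inequality therefore gives
\begin{equation}\label{eq:test}
\E\,\Pi_{y^0}(a>\mu^2/2)\le16/A,\qquad\E\,\Pi_{y^1}(a\le\mu^2/2)\le4/A .
\end{equation}
Apply Markov's inequality three times, each with failure probability $1/30$. With probability at least $0.9$,
\begin{equation}\label{eq:event}
V\le60\mu^2\phi(p)R/p,\qquad\Pi_{y^0}(a>\mu^2/2)\le0.1,\qquad\Pi_{y^1}(a\le\mu^2/2)\le0.1 .
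\end{equation}

\emph{The chain cannot tell the responses apart.} Fix $(S,J,\varepsilon)$ satisfying Eqn (\ref{eq:event}), and define
\begin{equation}\label{eq:quiet}
\G=\{z:P_z^{y^0}(|a|>\tfrac14)\le\tfrac14\},\qquad q=\Pi_{y^0}(|a|>\tfrac14).
\end{equation}
Then $\nu_{y^0}(\G^c)\le4q\le64V$.

Consider three laws for $t$ iterations, all started from $\nu_{y^0}$ and all using the rule $U$. The law $\mathbb P_0$ uses the response $y^0$ and is stationary. The law $\mathbb P_1$ uses $y^1$. The law $\mathbb P'$ uses $y^1$ at states in $\G$ and $y^0$ elsewhere. The chain rule for relative entropy, Eqn (\ref{eq:tilt}) and Lemma \ref{lem:tilt} give $\KL(\mathbb P_0\|\mathbb P')\le321\,tV$.

The laws $\mathbb P_1$ and $\mathbb P'$ agree on the event $\{z_0,\dots,z_{t-1}\in\G\}$, whose $\mathbb P_0$-probability is at least $1-64tV$. By Pinsker's inequality,
\[
\mathbb P_1\big(a(\theta_t)\le\mu^2/2\big)\ge0.9-64tV-\sqrt{321\,tV/2}.
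\]
For $t\le t^*$ we have $tV\le60Ac$, so the right side is at least $0.7$ if $c$ is small. The same event has probability at most $0.1$ under $\Pi_{y^1}$. This gives the asserted distance from equilibrium. By convexity of total variation, at each such $t$ some deterministic start is at distance more than $1/4$, so $\tm(y^1)\ge t^*$.

The conclusion holds with probability at least $0.9$ on average over $S$. It therefore holds with this probability for some fixed $S$, and we take $\theta^*=\mu1_S$. \qed

\medskip
For Remark \ref{rem:m}, the mean of $m$ independent draws has a log-concave law, and Eqn (\ref{eq:tilt}) holds for it with $e^{ma}$ in place of $e^a$. Use $ma$ in Eqn (\ref{eq:quiet}) and in Lemma \ref{lem:tilt}. This replaces $V$ by $m^2V$ in the last display.

\section{Proof of Proposition \ref{pro:sigma}}
Eqns (\ref{eq:moments}) to (\ref{eq:event}) are unchanged. Let $H=I-(I+XW_zX^T)^{-1}$, so that $0\preceq H\preceq P_X$, where $P_X$ projects onto the column space of $X$. Put $Q_i=(y^i)^T(I-H)y^i$. For the response $y^i$, the posterior has $\sigma^2\sim Q_i/\chi_n^2$. Given $\sigma^2$, the vector $\theta$ is Gaussian and $X\theta\sim N(Hy^i,\sigma^2H)$.

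Since $n\ge2p$, with probability at least $0.9$ we have both $\|(I-P_X)\varepsilon\|^2\ge cn$ and $|x_J^T\varepsilon|\le2$. On this event $Q_0,Q_1\ge cn$ for every $z$. Writing $\E_z$ for the posterior expectation under $y^0$,
\[
Q_1-Q_0=2\mu x_J^T\varepsilon-2\E_za+\mu^2x_J^T(I-H)x_J .
\]
The relative entropy between the two laws of $\sigma^2$ is thus
\[
\frac n2\Big(\frac{Q_1}{Q_0}-1-\log\frac{Q_1}{Q_0}\Big)\le\frac{n(Q_1-Q_0)^2}{2Q_0Q_1}\le\frac Cn\big(\mu^2+\mu^4+\E_za^2\big).
\]
The expected relative entropy between the conditional laws of $\theta$ is $\mu^2x_J^THx_J\,n/(2Q_0)$. This is at most $C\E_za^2$, because $\E_za^2\ge\mu^2x_J^THx_J\,Q_0/n$.

We have $R\ge1$, since 1 is the minimax risk for a single normal mean. Hence $(\mu^2+\mu^4)/n\le C\mu^2\phi(p)R/p$. By Eqn (\ref{eq:event}) and the chain rule,
\[
\KL(\mathbb P_0\|\mathbb P_1)\le Ct\mu^2\phi(p)R/p .
\]
Pinsker's inequality completes the proof as before. \qed

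\section{Proof of Theorem \ref{thm:upper} and Corollary \ref{cor:frontier}}\label{app:upper}

\begin{lem}[\textbf{coordinatewise risk bound}]\label{lem:risk}
Let the design be orthonormal and $\lambda^2\ge8L$. Suppose that the equilibrium law of each coordinate depends only on its own $u$ and satisfies
\begin{align}
\E[\theta^2\mid u]&\le\alpha&&\text{for }|u|\le\lambda/2,\label{eq:null}\\
\E[(\theta-u)^2\mid u]&\le C\lambda^2&&\text{for all }u.\label{eq:signal}
\end{align}
Then $R\le p\alpha+Cs\lambda^2$.
\end{lem}

\begin{proof}
By Eqn (\ref{eq:signal}), a nonzero coefficient contributes at most $C\lambda^2$. A zero coefficient contributes at most
\[
\alpha+\E[C\lambda^2+2u^2;|u|>\lambda/2]\le\alpha+C\lambda^2e^{-\lambda^2/8},
\]
and $pe^{-\lambda^2/8}\le s$.
\end{proof}

For both ladders we verify the hypotheses with $\alpha=C/(N\lambda^2)$. The choices of $N$ and $\lambda$ then give $R\le C(sL+\sqrt{sp/T})$. Note that $N\le e^L\le e^{\lambda^2}$.

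\subsection{Laplace ladder}
\emph{Risk.} The weights satisfy $2^k/(4N)\le\omega_k\le2^k/N$. Let $\ell(\theta)=e^{u\theta-\theta^2/2}$, and let $\pi_k$ be the Laplace law with rate $\lambda_k$. By symmetry,
\[
\int\ell\,d\pi_k\ge\int e^{-\theta^2/2}\,d\pi_k\ge1-\lambda_k^{-2}\ge\tfrac12 .
\]
If $|u|\le\lambda/2$, then
\[
\int\theta^2\ell\,d\pi_k\le\lambda_k\int_0^\infty x^2e^{-\lambda_kx/2}\,dx=16/\lambda_k^2 .
\]
Hence $\E[\theta^2\mid u]\le32\sum_k\omega_k/\lambda_k^2\le64/(N\lambda^2)$, which is Eqn (\ref{eq:null}).

The mixture density lies between $\lambda e^{-\lambda|\theta|}/(8N)$ and $N\lambda e^{-\lambda|\theta|}$. Substituting $\theta=u+x$, we find for every $u$ that
\[
\E[e^{(\theta-u)^2/4}\mid u]\le8N^2\,\frac{\int e^{-x^2/4+\lambda|x|}\,dx}{\int e^{-x^2/2-\lambda|x|}\,dx}\le CN^2\lambda e^{\lambda^2}.
\]
Jensen's inequality gives Eqn (\ref{eq:signal}).

\emph{Mixing.} If $K=0$, the draws are independent. Otherwise we use a monotone coupling, as in Propp and Wilson (1996). Given level $k$, the density of $x=|\theta|$ is proportional to $\cosh(ux)e^{-x^2/2-\lambda_kx}$. By monotone likelihood ratios, $x$ is stochastically increasing in $|u|$ and decreasing in $k$. Likewise, the next level is stochastically decreasing in $x$.

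Run all copies of the chain from common uniform variables through quantile functions. Every copy then stays at or below the reference copy, which has $u=0$ and starts at level $K$. When the reference copy reaches level 0, all copies with a common $u$ have merged.

The reference chain is reversible, with stationary probabilities $\nu(k)\ge\omega_k/2$. From level $k\ge1$ it draws $x\in[1/\lambda_k,2/\lambda_k]$ with probability at least $c$. For such $x$, the next level is $k-1$ with probability at least
\[
\frac{e^{-1}/4}{\sum_{i\in\mathbb Z}4^ie^{-2^i}}>0 .
\]
So its transition probabilities satisfy $P(k,k-1)\ge c$. By the commute time identity and Rayleigh monotonicity (Levin and Peres, 2017, Chapters 9 and 10), the expected time to go from $K$ to 0 is at most
\[
\sum_{k=1}^K\frac1{\nu(k)P(k,k-1)}\le CN .
\]

It follows that the level chain is within $2e^{-ct/N}$ of equilibrium in total variation after $t$ steps, for every $u$ and every start. Thus $\tm\le CN$, and the nontrivial eigenvalues have modulus at most $e^{-c/N}$. The joint chain of the $p$ levels is a tensor product, so its nontrivial eigenvalues obey the same bound.

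\subsection{Gaussian ladder}
\emph{Risk.} Level $k<K$ is passed exactly when $|\sqrt{w_k}\,u+g|\ge2^{k/2}$. Let $\beta$ be the probability of leaving level $K$ in one step. If $|u|\le3\lambda$, then $\beta\ge1/2$.

If $|u|\le\lambda/2$, level $k$ is passed with probability at most $e^{-2^k/8}$. The balance equations then give $\nu(0)\le1/N'$ and $\nu(k)\le2e^{-2^k/16}/N'$ for $1\le k\le K$. At level $k$,
\[
\E\theta^2=w_k+w_k^2u^2\le(2^k+4^k)/\lambda^2 .
\]
Summing over $k$ proves Eqn (\ref{eq:null}).

If $|u|\ge3\lambda$, a climb from level 0 fails with probability at most $\frac12\sum_{k\ge0}e^{-2^{k+1}}<0.1$. From any state, the expected time to reach level $K$ is then at most
\begin{equation}\label{eq:hit}
K+(N'+K)/0.9\le4N' .
\end{equation}
Decomposing the path into excursions from level $K$ gives $1-\nu(K)\le4N'\beta$. Since $w_K=1$, for every $u$ we have
\[
\E[(\theta-u)^2\mid u]\le1+u^2(1-\nu(K)).
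\]
This is at most $C\lambda^2$ when $|u|\le8\lambda$. When $|u|>8\lambda$, we have $\beta\le e^{-u^2/8}$ and $N'\le2e^{\lambda^2}\le2e^{u^2/64}$, so it is at most $C$. This proves Eqn (\ref{eq:signal}).

\emph{Mixing.} Suppose first that $\beta\ge1/N'$. From any state, the coordinate is asleep at some time up to $2N'$ with probability at least $1/2$. It then stays asleep until time $2N'$ with probability at least $(1-1/N')^{2N'}\ge1/16$.

Suppose next that $\beta<1/N'$, which forces $|u|>3\lambda$. By Eqn (\ref{eq:hit}), the coordinate reaches level $K$ by time $8N'$ with probability at least $1/2$. It then stays there until time $8N'$ with probability at least $4^{-8}$.

In both cases Doeblin's condition holds with an absolute constant. Hence $\tm\le CN'\le C(T+L)$. \qed

\subsection{The trade-off curve}
Theorem \ref{thm:lower} gives $R\ge c\sqrt{sp/T}$. An equilibrium draw is a randomized estimator. In an orthonormal design, every estimator has worst-case risk at least $csL$ on $\Theta_s$ (Donoho et al., 1992; Birg\'e and Massart, 2001). Together these prove the lower bound in Corollary \ref{cor:frontier}.

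For the upper bounds, apply Theorem \ref{thm:upper} with $T$ divided by a large constant. If the quotient is below 1, use Algorithm \ref{alg:laplace} with $N=1$, for which $\tm=1$. \qed

\section{Proof of Theorem \ref{thm:gibbs}}\label{app:gibbs}
Use the construction of Appendix \ref{app:lower}, with $\mu^2=A\phi(s)r/s$ in case (i) and $\mu^2=A\kappa r/s$ in case (ii). In both cases $\mu^2\ge A$. Define $\G$ and $q$ by Eqn (\ref{eq:quiet}). We first show that
\begin{equation}\label{eq:q}
\E q\le C\eta,\qquad\E\,\Pi_{y^1}(a\le\mu^2/2)\le\eta+4/A .
\end{equation}

In case (i), this follows from $q\le16V$ and Eqns (\ref{eq:moments}) and (\ref{eq:test}), with $r$ in place of $R$.

In case (ii), put $k=\lceil10^5\kappa^2r^2/s\rceil\ge s$, and take any $v\in\mathbb R^n$ with $\|v\|^2\le r$. If $m\le k$ indices satisfy $|x_j^Tv|>1/(4\mu)$, then $m/(16\mu^2)\le\kappa r$, so $m\le16A\kappa^2r^2/s<k$. Hence there are at most $16A\kappa^2r^2/s$ such indices in all. Similarly, at most $4\kappa r/\mu^2=4s/A$ indices in $S$ satisfy $|x_j^Tv|\ge\mu/2$. Apply the first count to $v=X(\theta-\theta^0)$ and the second to $v=X(\theta-\theta^1)$. Averaging over $J$ and adding $\delta$ for the event $\|v\|^2>r$ proves Eqn (\ref{eq:q}).

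If $\eta$ is small, Markov's inequality shows that with probability at least $0.9$,
\begin{equation}\label{eq:event2}
q\le C\eta\le1/8,\qquad\Pi_{y^1}(a\le\mu^2/2)\le1/5 .
\end{equation}
As before, it suffices to prove (a) and (b) for $y=y^1$ on this event.

\emph{The flow out of $\G$.} For $h\in[0,1]$, let $y^h=y^0+h\mu x_J$, and let $\mathbb S_h$ be the stationary law of $(z_0,\theta_1,z_1)$ for this response. The pair $(z_0,\theta_1)$ has the joint posterior law, and $U$ does not depend on the response. Therefore
\[
d\mathbb S_h=M_h^{-1}e^{ha(\theta_1)}\,d\mathbb S_0,
\]
where $M_h$ is a normalizing constant. Under $\mathbb S_0$, each of $z_0$ and $z_1$ lies outside $\G$ with probability at most $4q\le1/2$. Lemma \ref{lem:tilt} gives
\[
M_h\,\mathbb S_h(z_0\in\G)\ge\tfrac14,
\]
and in particular $M_h\ge1/4$. Splitting according to whether $|a|\le1/4$, the same lemma gives
\[
M_h\,\mathbb S_h(z_0\in\G,\ z_1\notin\G)\le4e^{1/4}q+20q\le26q .
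\]
Consequently,
\begin{equation}\label{eq:flow}
\mathbb S_h(z_1\notin\G\mid z_0\in\G)\le104\,q\qquad\text{for all }h\in[0,1].
\end{equation}

\emph{Part (a).} For $z\in\G$, Lemma \ref{lem:tilt} gives
\[
P_z^{y^1}(a>\mu^2/2)\le14e^{-\mu^2/2}\le0.1 .
\]
With Eqn (\ref{eq:event2}), this implies $0<\nu_{y^1}(\G)\le2/9$. Eqn (\ref{eq:flow}) now gives $\Phi(y^1)\le C\eta$.

Start the chain from $\nu_{y^1}$ conditioned on $\G$. By stationarity and a union bound, it leaves $\G$ within $t$ steps with probability at most $104qt$. For $t\le c/\eta$, the event $a(\theta_t)\le\mu^2/2$ therefore has probability at least $0.8$, against at most $0.2$ in equilibrium. Hence $\tm(y^1)\ge c/\eta$.

\emph{Part (b).} By dominated convergence, $\nu_{y^h}(\G)$ is continuous in $h$. It is at least $1/2$ at $h=0$ and below $1/2$ at $h=1$, so it equals $1/2$ at some $h$. Let $D$ be the half-line for which $b_J\in D$ means $a\le\frac12\log(1/\eta)$. Using $M_h\ge1/4$ and Lemma \ref{lem:tilt},
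\[
\mathbb S_h(z_0\notin\G,\ I_1=1)\le16q/\sqrt\eta,\qquad\mathbb S_h(z_0\in\G,\ I_1=0)\le28\sqrt\eta .
\]
So for each $t$, the indicator $I_t$ differs from $1\{z_{t-1}\in\G\}$ with probability at most $C\sqrt\eta$. In equilibrium the flows into and out of $\G$ are equal. By Eqn (\ref{eq:flow}), the latter indicator changes with probability at most $104q$ per step. Since $y^h=y^1-(1-h)\mu x_J$, part (b) follows. \qed

\section{Proofs of Propositions \ref{pro:bridge} and \ref{pro:repair}}

\subsection{Bridge priors}
Fix one coordinate and condition on the data and the start. Let $\rho=\lambda^{1/\gamma}$ and $m_t=\E|\theta_t|^{-1/2}$. Shifting a centered Gaussian can only decrease its negative absolute moments. Eqn (\ref{eq:draw}) and Jensen's inequality therefore give
\[
m_{t+1}\le C\,\E w^{-1/4}\le C\big(1+\lambda^{1/4}m_t^{\gamma/2}\big).
\]
Since $\gamma<2$, we obtain $\limsup_tm_t\le C_\gamma\max(1,\lambda^{1/(4-2\gamma)})$. As $\E\theta_t^2\ge m_t^{-4}$,
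\begin{equation}\label{eq:spread}
\liminf_t\E\theta_t^2\ge c_\gamma\min\big(1,\rho^{-2\gamma/(2-\gamma)}\big).
\end{equation}
Since $\gamma\ge1$, we also have $w\le|\theta_t|/\rho$. If $|u|\le\rho/2$, then $\E|\theta_{t+1}|\le\frac12\E|\theta_t|+1$, so $\limsup_t\E|\theta_t|\le2$.

Put $B=(p/s)^{1-\gamma/2}$. If $\rho^2\le256B$, take $\theta^*=0$. By Eqn (\ref{eq:spread}) and Fatou's lemma, the limiting risk is at least $c_\gamma pB^{-\gamma/(2-\gamma)}=c_\gamma sB$.

Otherwise, give $s$ coordinates the value $\rho/4>4$. Each has $|u|\le\rho/2$ with probability at least $1/2$. On that event its limiting squared error is at least $(\rho/4-2)^2\ge\rho^2/64\ge4B$. Fatou's lemma again gives the claim. \qed

\subsection{The rate-optimal variance function}
Since $w\ge s/p$, the state $w=1$ is reached in one step with probability bounded below for each fixed $u$. Hence there is a unique invariant law, and its draw has a finite second moment.

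If $|u|\le\lambda/2$, then, using $Ls/p\le1$,
\[
\E[\theta_{t+1}^2\mid\theta_t]=w+w^2u^2\le\theta_t^2/2+3s/p .
\]
So Eqn (\ref{eq:null}) holds with $\alpha=6s/p$.

Eqn (\ref{eq:signal}) is immediate from Eqn (\ref{eq:draw}) when $|u|\le4\lambda$. Let $|u|>4\lambda$. If $g\,\mathrm{sgn}(u)\ge4$, the draw satisfies $|\theta|\ge\max(4\lambda w,4\sqrt w)$, and the next value of $w$ is at least $\min(4w,1)$. At most $L$ such steps in a row lead from any state to $w=1$. The expected time to reach $w=1$ is therefore at most $e^{CL}$. This state is left with probability at most $e^{-u^2/8}$ per step. Decomposing the path into excursions gives
\[
\E[(\theta-u)^2\mid u]\le1+u^2\min\big(1,e^{CL-u^2/8}\big)\le CL .
\]
Lemma \ref{lem:risk} now gives $R\le CsL$. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Arias-Castro, E., Cand\`es, E. J. and Davenport, M. A. (2013). On the fundamental limits of adaptive sensing. \emph{IEEE Trans. Inform. Theory}, 59.

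Bhattacharya, S., Khare, K. and Pal, S. (2022). Geometric ergodicity of Gibbs samplers for the horseshoe and its regularized variants. \emph{Electron. J. Stat.}, 16.

Birg\'e, L. and Massart, P. (2001). Gaussian model selection. \emph{J. Eur. Math. Soc.}, 3.

Borell, C. (1974). Convex measures on locally convex spaces. \emph{Ark. Mat.}, 12.

Carvalho, C. M., Polson, N. G. and Scott, J. G. (2010). The horseshoe estimator for sparse signals. \emph{Biometrika}, 97.

Castillo, I., Schmidt-Hieber, J. and van der Vaart, A. (2015). Bayesian linear regression with sparse priors. \emph{Ann. Statist.}, 43.

Celeux, G. and Diebolt, J. (1985). The SEM algorithm: a probabilistic teacher algorithm derived from the EM algorithm for the mixture problem. \emph{Comput. Statist. Quarterly}, 2.

Donoho, D. L., Johnstone, I. M., Hoch, J. C. and Stern, A. S. (1992). Maximum entropy and the nearly black object. \emph{J. R. Stat. Soc. B}, 54.

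George, E. I. and McCulloch, R. E. (1997). Approaches for Bayesian variable selection. \emph{Statist. Sinica}, 7.

Haupt, J., Castro, R. M. and Nowak, R. (2011). Distilled sensing: adaptive sampling for sparse detection and estimation. \emph{IEEE Trans. Inform. Theory}, 57.

Johndrow, J. E., Orenstein, P. and Bhattacharya, A. (2020). Scalable approximate MCMC algorithms for the horseshoe prior. \emph{J. Mach. Learn. Res.}, 21.

Johndrow, J. E., Smith, A., Pillai, N. and Dunson, D. B. (2019). MCMC for imbalanced categorical data. \emph{J. Amer. Statist. Assoc.}, 114.

Khare, K. and Hobert, J. P. (2013). Geometric ergodicity of the Bayesian lasso. \emph{Electron. J. Stat.}, 7.

Lawler, G. F. and Sokal, A. D. (1988). Bounds on the $L^2$ spectrum for Markov chains and Markov processes. \emph{Trans. Amer. Math. Soc.}, 309.

Lee, H. and Zhang, K. (2024). Fast mixing of data augmentation algorithms: Bayesian probit, logit, and lasso regression. arXiv preprint.

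Levin, D. A. and Peres, Y. (2017). \emph{Markov Chains and Mixing Times}, 2nd edition. American Mathematical Society.

Li, Y. and Liu, F. (2022). Adaptive noisy data augmentation for regularized estimation and inference in generalized linear models. arXiv:2204.08574.

Li, Y., Liu, X. and Liu, F. (2018). AdaPtive noisy data augmentation for regularized estimation of undirected graphical models. arXiv:1810.04851.

Malloy, M. L. and Nowak, R. D. (2014). Sequential testing for sparse recovery. \emph{IEEE Trans. Inform. Theory}, 60.

Park, T. and Casella, G. (2008). The Bayesian lasso. \emph{J. Amer. Statist. Assoc.}, 103.

Propp, J. G. and Wilson, D. B. (1996). Exact sampling with coupled Markov chains and applications to statistical mechanics. \emph{Random Structures Algorithms}, 9.

Ro\v{c}kov\'a, V. (2018). Bayesian estimation of sparse signals with a continuous spike-and-slab prior. \emph{Ann. Statist.}, 46.

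Ro\v{c}kov\'a, V. (2023). Adaptive Bayesian predictive inference in high-dimensional regression. arXiv:2309.02369.

Song, Q. and Liang, F. (2023). Nearly optimal Bayesian shrinkage for high-dimensional regression. \emph{Sci. China Math.}, 66.

van der Pas, S. L., Kleijn, B. J. K. and van der Vaart, A. W. (2014). The horseshoe estimator: posterior concentration around nearly black vectors. \emph{Electron. J. Stat.}, 8.

Yang, Y., Wainwright, M. J. and Jordan, M. I. (2016). On the computational complexity of high-dimensional Bayesian variable selection. \emph{Ann. Statist.}, 44.

\endgroup
\end{document}
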